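# Shear Directions and Attracting Two-Cycles of a Reflected Conjugate Gradient Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Wang solve constrained monotone equations by a truncated Polak–Ribière–Polyak (PRP) projection method. Their best results use the relaxation factor 2, which turns a projection into a reflection. In this paper, we determine when this choice is safe. To a continuous monotone mapping $F$ with a zero $x^*$ in a closed convex set $S\subseteq\mathbb R^n$, we attach a subspace $W(F)$. The reflected method converges for all starting points, all line search parameters and all sufficient descent directions of size $O(\|F\|)$ if and only if no two distinct points of $S$ equidistant from $x^*$ differ by a vector of $W(F)$. For the PRP directions, no weaker condition on $S$, $x^*$ and $W(F)$ suffices. Given $n\ge2$, a line violating the condition, and any parameters of the method, we construct a smooth Lipschitz monotone $F$ with $W(F)$ equal to that line. On this mapping, a relatively open set of starting points is attracted to two-cycles, while the method without its conjugate term converges from every starting point. In particular, the convergence theorem of Guan and Wang fails at the factor 2.

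## 1. Introduction

Many problems in optimization and signal recovery lead to the equation
$$F(x)=0,\qquad x\in S, \tag{1}$$
where $S\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Large instances are often solved by the hyperplane projection technique of Solodov and Svaiter [2], adapted to constraints in [3] and to conjugate gradient directions in [4]. A line search from $x_k$ along $d_k$ gives a trial point $z_k$, and then
$$x_{k+1}=P_S[x_k-\theta a_kF(z_k)],\qquad a_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{2}$$
Write $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. Guan and Wang [1], following [5], take $d_0=-F_0$ and $d_k=-F_k+\beta_kd_{k-1}$, where
$$\beta_k=\frac{F_k^Ty_{k-1}}{D_{k-1}}-\eta\frac{\|y_{k-1}\|^2F_k^Td_{k-1}}{D_{k-1}^2},\qquad D_{k-1}=\max\{\tau\|d_{k-1}\|,\|F_{k-1}\|^2\}, \tag{3}$$
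with $\tau>0$ and $\eta>1/4$. This is the form used in the proof of [1, Lemma 1]. Their Theorem 2 asserts $\liminf\|F_k\|=0$ for every $\theta\in[1,2]$, and their tables use $\theta=2$. However, the usual proof rests on a decrease proportional to $\theta(2-\theta)$. We therefore ask: *on which problems is the reflection $\theta=2$ safe, and can the conjugate term itself make it fail?*

The earlier work known to us does not answer this. Recent analyses dispense with Lipschitz continuity for $\theta\in(0,2)$ [6], or obtain convergence and linear rates independently of the form of the directions [7]. Cai, Gu and He [8] proved an $O(1/k)$ bound for relaxed projection and contraction methods. Bounds of that kind survive at $\theta=2$, but they concern averages rather than iterates. Reflections for linear inequalities go back to Motzkin and Schoenberg [9]. Powell [10] showed that the PRP method can cycle in nonconvex minimization; the cycles found here occur for monotone mappings and have a different cause.

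Our answer is a necessary and sufficient condition that needs no Lipschitz continuity and no bound on the trial step. It is strictly weaker than paramonotonicity [11], the usual hypothesis for excluding rotational behaviour. The proof uses Minty's lemma [12] and averaging along the iterates. It also borrows the idea, due for contraction semigroups to Dafermos and Slemrod [13], that a monotone dynamics is affine on its limit sets.

Section 2 proves the criterion and a linear rate at regular solutions. Section 3 constructs the cycles created by the conjugate term. Section 4 gives examples, including a linear one with the parameters of [1].

## 2. The Reflected Method and Its Convergence

**Algorithm 1 (reflected method).** Choose $x_0\in S$, $\xi>0$, $\sigma>0$ and $\rho\in(0,1)$.

1. If $F_k=0$, stop. Otherwise choose a direction $d_k$.
2. Let $t_k$ be the largest $s\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ such that
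$$-F(x_k+sd_k)^Td_k\ge\sigma s\|d_k\|^2, \tag{4}$$
and set $z_k=x_k+t_kd_k$.
3. Compute $x_{k+1}$ from (2) with $\theta=2$, increase $k$, and return to Step 1.

The directions of a run are *admissible* if there are $c,\gamma>0$ such that, for all $k$,
$$F_k^Td_k\le-c\|F_k\|^2,\qquad\|d_k\|\le\gamma\|F_k\|. \tag{5}$$
The line search is then finite, and
$$F(z_k)^T(x_k-z_k)\ge\sigma\|x_k-z_k\|^2>0. \tag{6}$$
A run that stops is regarded as convergent. The following assumption is in force throughout this section.

**Assumption 1.** The mapping $F$ is continuous and monotone on $\mathbb R^n$, the set $S$ is closed and convex, and $x^*$ solves (1).

The first lemma collects standard facts; compare [1, Lemmas 1–3].

**Lemma 1.** *Let $F(z_k)^T(x_k-z_k)>0$, $\tilde x_k=x_k-2a_kF(z_k)$ and $x_{k+1}=P_S[\tilde x_k]$. Then*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-4a_kF(z_k)^T(z_k-x^*)-\|x_{k+1}-\tilde x_k\|^2, \tag{7}$$
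*and both subtracted terms are nonnegative. Moreover, the directions given by (3) are admissible.*

*Proof.* Expanding the square gives $\|\tilde x_k-x^*\|^2=\|x_k-x^*\|^2-4a_kF(z_k)^T(z_k-x^*)$. The projection inequality then gives (7), and monotonicity gives the sign.

With $X=\|y_{k-1}\|\,|F_k^Td_{k-1}|/D_{k-1}$, we have
$$\beta_kF_k^Td_{k-1}\le\|F_k\|X-\eta X^2\le\|F_k\|^2/(4\eta).$$
So the first part of (5) holds with $c=1-1/(4\eta)$. By (7), the sequences $\{x_k\}$ and $\{y_k\}$ are bounded. The second part of (5) follows from
$$\|d_k+F_k\|\le\big(\|y_{k-1}\|/\tau+\eta\|y_{k-1}\|^2/\tau^2\big)\|F_k\|.\qquad\square$$

**Definition 1.** A vector $w$ is a *shear vector* of $F$ if there are $p,u\in\mathbb R^n$ with
$$F(p)=0,\qquad F(p\pm u)=\pm w,\qquad u^Tw=0.$$
The *shear space* $W(F)$ is the set of all real multiples of shear vectors.

Monotonicity between $p\pm u$ and $x^*$ gives $\pm w^T(p-x^*)\ge0$. Hence
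$$w^T(p\pm u-x^*)=0. \tag{8}$$

**Lemma 2.** *Let $\nu$ be a probability measure with compact support $Z$. Suppose that $\int F\,d\nu=0$ and that $F(z)^T(z-x^*)=0$ on $Z$. Then $F$ is affine on $\operatorname{conv}Z$, and $\operatorname{span}F(Z)\subseteq W(F)$.*

*Proof.* Put $m(z,z')=(F(z)-F(z'))^T(z-z')\ge0$. Then
$$\iint m\,d\nu\,d\nu=2\int F(z)^T(z-x^*)\,d\nu-2\Big(\int F\,d\nu\Big)^T\int(z-x^*)\,d\nu=0.$$
By continuity, $m=0$ on $Z\times Z$.

Let $\bar z=\sum\lambda_iz_i$ be a convex combination of points of $Z$, and put $\bar v=\sum\lambda_iF(z_i)$. For every $y$,
$$(F(y)-\bar v)^T(y-\bar z)=\sum_i\lambda_im(y,z_i)-\frac12\sum_{i,j}\lambda_i\lambda_jm(z_i,z_j)\ge0.$$
Take $y=\bar z+sh$, divide by $s$, and let $s\downarrow0$. Since $h$ is arbitrary, $F(\bar z)=\bar v$. Thus $F$ is affine on $\operatorname{conv}Z$.

The barycentre $p$ of $\nu$ lies in the relative interior of $\operatorname{conv}Z$, because $Z$ is the support of $\nu$. Also, $F(p)=\int F\,d\nu=0$. Hence $F(p+u)=Au$ whenever $p+u\in\operatorname{conv}Z$, where $A$ is linear on $V=\operatorname{span}(Z-Z)$.

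The form $u^TAu$ is positive semidefinite on $V$ and vanishes on the spanning set $Z-Z$, so it is identically zero. Therefore $Au$ is a shear vector for every small $u\in V$, and $\operatorname{span}F(Z)\subseteq AV\subseteq W(F)$. $\square$

Given two shear vectors, (8) allows us to apply Lemma 2 to the uniform measure on the points $p_i\pm u_i$, $i=1,2$. This shows that $W(F)$ is a linear subspace.

**Definition 2.** The set $S$ *absorbs* a subspace $W$ if no two distinct points of $S$ at the same distance from $x^*$ differ by a vector of $W$.

**Lemma 3.** *Let $E=\operatorname{span}(S-x^*)$. Then $S$ absorbs $W$ if and only if, for every $w\in W\cap E$, the function $w^T(x-x^*)$ does not take both signs on $S$. In that case $\dim(W\cap E)\le1$. Otherwise, the two points in Definition 2 can be chosen in the relative interior $\operatorname{ri}S$.*

*Proof.* Suppose that $x,x'\in S$ are equidistant from $x^*$ and $0\ne w=x-x'\in W$. Then $w\in E$, and $w^T(x-x^*)=\|w\|^2/2=-w^T(x'-x^*)$.

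Conversely, suppose that the function takes both signs for some $w\in W\cap E$. Then it vanishes at some $y\in\operatorname{ri}S$. For small $\kappa>0$, the points $y\pm\kappa w$ lie in $\operatorname{ri}S$ and are equidistant from $x^*$.

Finally, if $\dim(W\cap E)\ge2$, fix $y\in\operatorname{ri}S$ and choose a nonzero $w\in W\cap E$ orthogonal to $y-x^*$. The points $y\pm\kappa w$ show that $S$ does not absorb $W$. $\square$

Thus a set with nonempty interior absorbs $W$ exactly when $W=\{0\}$ or $W$ is a line normal to $S$ at $x^*$.

**Lemma 4.** *Let $x_k\in S$ and $z_k$ satisfy (2) with $\theta=2$ for all $k\ge0$. Suppose that $\{z_k\}$ is bounded and $\inf_kF(z_k)^T(x_k-z_k)>0$. Then $(x_k,z_k,x_{k+1},z_{k+1})$ has a cluster point $(x,z,x^+,z^+)$ with the following properties:*

1. *$F(z)$ and $F(z^+)$ are nonzero vectors of $W(F)$.*
2. *$F(z)^T(z-x^*)=F(z^+)^T(z^+-x^*)=0$.*
3. *$x^+\ne x$, and $x^+$ is the mirror image of $x$ in the hyperplane $x^*+F(z)^\perp$.*

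*In particular, $S$ does not absorb $W(F)$.*

*Proof.* By (7), $\{x_k\}$ is bounded. Hence $\|F(z_k)\|$ and $a_k$ stay between positive constants. Summing (7) gives
$$F(z_k)^T(z_k-x^*)\to0,\qquad x_{k+1}-\tilde x_k\to0.$$
Every cluster point therefore satisfies properties 2 and 3, has $F(z),F(z^+)\neq0$, and obeys
$$x^+=x-2a(x,z)F(z),\qquad a(x,z)=F(z)^T(x-z)/\|F(z)\|^2>0.$$

Let $\nu_0$ be a weak limit point, as $N\to\infty$, of the uniform measures on the first $N$ quadruples. Its support consists of cluster points, and its marginals in $(x,z)$ and $(x^+,z^+)$ coincide. Consequently,
$$\int a(x,z)F(z)\,d\nu_0=\frac12\int(x-x^+)\,d\nu_0=0.$$
Let $\nu$ be the normalized $z$-marginal of $a\,d\nu_0$. It satisfies the hypotheses of Lemma 2. For every point in the support of $\nu_0$, both $z$ and $z^+$ belong to the support of $\nu$. This proves property 1. $\square$

**Theorem 1.** *Suppose that Assumption 1 holds.*

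*(a) If $S$ absorbs $W(F)$, then every run of Algorithm 1 with admissible directions converges to a solution of (1). This applies to the directions (3), for all parameter values.*

*(b) If $S$ does not absorb $W(F)$, then for all $\xi,\rho$ and all sufficiently small $\sigma$, some run with admissible directions alternates forever between two points that are not solutions.*

*Proof.* (a) Consider an infinite run. If $\liminf\|F_k\|=0$, some cluster point solves (1). Applying (7) to that solution shows that the whole sequence converges to it.

Otherwise $\|F_k\|\ge\varepsilon>0$ for all $k$. The sequences $\{x_k\}$ and $\{d_k\}$ are bounded, and $-F_k^Td_k\ge c\varepsilon^2$. By uniform continuity of $F$ on bounded sets, (4) holds for all $s$ below a positive constant independent of $k$. Hence $\inf t_k>0$. Since $\|d_k\|\ge c\varepsilon$, (6) gives $\inf F(z_k)^T(x_k-z_k)>0$. Lemma 4 now contradicts the hypothesis.

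(b) There are points $x_\pm=y\pm\kappa w\in S$, where $\kappa>0$, $w\neq0$ is a shear vector, and $w^T(y-x^*)=0$. Put $z_\pm=p\pm u$, with $p,u$ as in Definition 1. By monotonicity and (8),
$$F(x_\pm)^T(x_\pm-z_\pm)\ge F(z_\pm)^T(x_\pm-z_\pm)=\kappa\|w\|^2>0.$$
So $F(x_\pm)\ne0$, and the two directions $d_\pm=(z_\pm-x_\pm)/\xi$ satisfy (5) for suitable $c,\gamma$. The step $\xi$ is accepted whenever $\sigma\le\kappa\|w\|^2/\max\|x_\pm-z_\pm\|^2$. Then $a_k=\kappa$, and (2) sends $x_\pm$ to $x_\mp$. $\square$

For an affine monotone mapping $F(x)=Mx+q$ with a zero, Definition 1 gives
$$W(F)=M\ker(M+M^T).$$
The same subspace governs the rate at a regular solution.

**Theorem 2.** *Suppose that Assumption 1 holds, that $F$ is differentiable at $x^*$, and that $M=F'(x^*)$ is nonsingular. If $S$ absorbs $M\ker(M+M^T)$, then every run of Algorithm 1 with admissible directions converges R-linearly to $x^*$.*

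*Proof.* Take $x^*=0$. The zero set of $F$ is convex and $0$ is isolated in it, so $0$ is the only zero. If $F(\pm u)=\pm w$ and $u^Tw=0$, Lemma 2 shows that $F$ is affine on $[-u,u]$. Thus $w=Mu$, and $W(F)\subseteq M\ker(M+M^T)$. Theorem 1 gives $x_k\to0$.

Assume that the run is infinite. For large $k$, $\|F_k\|$ is comparable to $\|x_k\|$, and
$$F(x_k+sd_k)=F_k+sMd_k+o(\|x_k\|)$$
uniformly for $0\le s\le\xi$. Hence $t_k$ is bounded away from zero. By (5) and (6), there are $c_1,c_2>0$ such that, for large $k$,
$$F(z_k)^T(x_k-z_k)\ge c_1\|x_k\|^2,\qquad\|z_k\|\le c_2\|x_k\|.$$

If the convergence is not R-linear, there are $k_j\to\infty$ with $\|x_{k_j+j}\|>r_j/2$, where $r_j=\|x_{k_j}\|$. Along a subsequence, $(x_{k_j+i},z_{k_j+i})/r_j$ converges to some $(\bar x_i,\bar z_i)$ for each $i\ge0$. By (7), $1/2\le\|\bar x_i\|\le1$.

The sets $S/r_j$ increase, and their union is dense in the tangent cone $T$ of $S$ at $0$. So the projections onto them converge to $P_T$, uniformly on bounded sets. The limit sequence therefore satisfies the hypotheses of Lemma 4 for the mapping $x\mapsto Mx$ and the set $T$. But $T$ and $S$ have the same span, and a linear function takes both signs on $T$ only if it does so on $S$. By Lemma 3, $T$ absorbs $M\ker(M+M^T)$, which contradicts Lemma 4. $\square$

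## 3. Cycles Created by the Conjugate Term

The directions in Theorem 1(b) were chosen by hand, and $\sigma$ had to be small. We now show that the directions (3) meet the same obstruction for all parameter values, on an open set of starting points, and solely because of the term $\beta_kd_{k-1}$.

**Theorem 3.** *Let $n\ge2$, let $S$ be closed and convex, and let $x^*\in S$. Suppose that $S$ does not absorb the line $\mathbb Rw$. Fix any $\xi,\sigma,\tau>0$, $\rho\in(0,1)$ and $\eta>1/4$. There is a $C^\infty$, globally Lipschitz, monotone mapping $F$, with $x^*$ as its only zero and $W(F)=\mathbb Rw$, for which the following hold.*

*(a) For all $x_0$ in a nonempty relatively open subset of $S$, Algorithm 1 with the directions (3) does not converge. Its even and odd iterates converge geometrically to two distinct points, neither of which is a solution.*

*(b) Algorithm 1 with the same parameters and $d_k=-F_k$ converges to $x^*$ from every $x_0\in S$.*

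*Proof.* Choose orthonormal coordinates with $x^*=0$ and $w$ parallel to $e_n$. Write $x=(x',x_n)$ and $R=I-2e_ne_n^T$. In this proof, the subscripts $1$ and $n$ on a vector denote coordinates, and iterates are written $x^k$.

By Lemma 3, there is a point $\hat x=(h,r)$ with $r>0$ and $\hat x,R\hat x\in\operatorname{ri}S$. In particular, $e_n\in E=\operatorname{span}S$. Let $U_j$ be the union of the open balls of radius $jr_0$ about $\hat x$ and $R\hat x$. Choose $r_0\le r/8$ so small that $U_4\cap E\subseteq S$. On $U_4$ we have $|x_n|\ge r/2$.

We will choose small positive numbers $\delta,\varepsilon,t,\mu$, in this order, with $t\in\{\xi\rho,\xi\rho^2,\dots\}$. The mapping will be
$$F(x)=\frac{\lambda}{t}\,\Phi\Big(\frac x\lambda\Big),\qquad\lambda=\mu\tau t\le1.$$
Constants in $O(\cdot)$ may depend on $\delta$, but not on $\varepsilon,t,\mu$.

We work in the variable $x/\lambda$, in which the constraint set is $S/\lambda\supseteq S$. Put $\Phi^k=\Phi(x^k)$ and $f^k=-d_k/(\mu\tau)$. The trial step $s$ gives the point $x^k-(s/t)f^k$, and (4) becomes
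$$\Phi\big(x^k-(s/t)f^k\big)^Tf^k\ge\sigma s\|f^k\|^2. \tag{9}$$
We have $f^0=\Phi^0$. Whenever $\mu\|\Phi^{k-1}\|^2\le\|f^{k-1}\|$, the rule (3) becomes
$$f^k=\Phi^k+b_\mu(\Phi^k,\Phi^{k-1},f^{k-1})f^{k-1}, \tag{10}$$
where
$$b_\mu(P,Q,f)=\mu\frac{P^T(P-Q)}{\|f\|}+\eta\mu^2\frac{\|P-Q\|^2P^Tf}{\|f\|^2}.$$

*Step 1: a base mapping.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$g(x)=\chi\big(\|x'\|^2/\delta^2+8x_n^2/r^2\big),\qquad G(x)=\big(g(x)^2x',\,x_n\big).$$
Then $G$ is the identity on $U_4$ and outside a compact set.

Where $\partial_ng\ne0$, we have $\|x'\|\le\sqrt2\,\delta$ and $|\partial_ng|\le8\max\chi'/r$. Fix $\delta$ so small that $|\partial_ng|\,\|x'\|\le1/2$ everywhere. Since $\nabla_{x'}g$ is a nonnegative multiple of $x'$, every $p=(p',p_n)$ satisfies
$$p^TDG(x)p\ge g^2\|p'\|^2-g\|p'\|\,|p_n|+p_n^2\ge p_n^2/2.$$
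For $\varepsilon<\min\{\delta,1/2\}$, define
$$G_0(x)=G(x)+\mu x_ne_n+\varepsilon\Big(x_1e_n-x_ne_1+\sum_{1<i<n}x_ie_i\Big).$$

*Step 2: matching the conjugate term.* On $\overline{U_4}$, put
$$\zeta(x)=\operatorname{sign}(x_n)\,\varepsilon e_1,\qquad f(x)=x-\zeta(x).$$
We want the trial point of $x$ to be $\zeta(x)$ when the iterates alternate between $x$ and $Rx$. Consider the system
$$P+b_\mu(P,Q,\tilde f)\tilde f=f,\qquad Q+b_\mu(Q,P,f)f=\tilde f$$
in the unknowns $P,Q$. At $\mu=0$, it has the solution $(f,\tilde f)$ and its Jacobian is the identity. By the implicit function theorem, it has a unique nearby solution for small $\mu$. This solution is smooth in $(f,\tilde f,\mu)$, uniformly for $f,\tilde f$ in compact sets avoiding $0$. Exchanging $f$ and $\tilde f$ exchanges $P$ and $Q$.

Taking $f=f(x)$ and $\tilde f=f(Rx)$, we obtain a smooth mapping $H$ on $\overline{U_4}$ such that $H-f=O(\mu)$ in $C^1$ and
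$$f(x)=H(x)+b(x)f(Rx),\qquad b(x)=b_\mu\big(H(x),H(Rx),f(Rx)\big). \tag{11}$$
Since $f(x)^T(f(x)-f(Rx))=2x_n^2+O(\varepsilon)$, we have $0<b(x)=O(\mu)$ for small $\varepsilon,\mu$. The last coordinate of (11) reads $H_n(x)=(1+b(x))x_n$.

Let $\psi$ be a smooth $R$-invariant function with values in $[0,1]$, equal to $1$ on $U_3$ and supported in $U_4$. Define
$$\Phi=G_0+\psi\,(H-G_0).$$
On $U_4$, we have $D\Phi=I+O(\varepsilon+\mu)$. Elsewhere, Step 1 applies. For small $\varepsilon,\mu$, it follows that
$$p^TD\Phi(x)p\ge\varepsilon\|p-p_1e_1\|^2\qquad\text{for all }x,p.$$
Thus $\Phi$ is monotone. It has a Lipschitz constant $K$ independent of $\varepsilon,t,\mu$, and $\Phi(0)=0$.

If $x^T\Phi(x)=0$, the last inequality forces $x=x_1e_1$. On this axis, $\Phi(x)=g(x)^2x_1e_1+\varepsilon x_1e_n$, so $x^T\Phi(x)=0$ gives $\Phi(x)=\varepsilon x_1e_n$. Hence $0$ is the only zero and $W(\Phi)\subseteq\mathbb Re_n$. Equality holds because
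$$\Phi(\pm\varepsilon e_1)=\pm\varepsilon^2e_n. \tag{12}$$
Finally, for every $x$ with $x_n\ne0$,
$$\frac{\Phi_n(x)-\Phi_n(Rx)}{2x_n}=1+(1-\psi(x))\mu+\psi(x)\frac{b(x)+b(Rx)}2\in(1,\,1+C_0\mu], \tag{13}$$
with $C_0$ independent of $\mu$.

*Step 3: the line search selects $t$.* Let $x\in U_3$ and $\kappa=1/\rho-1$. The point $x-f(x)/\rho$ equals $-\kappa x+O(\varepsilon)$, so
$$\Phi\big(x-f(x)/\rho\big)^Tf(x)=G(-\kappa x)^Tx+O(\varepsilon+\mu)\le-\kappa r^2/4+O(\varepsilon+\mu).$$
Fix $\varepsilon$ so small that the preceding requirements hold and this quantity is at most $-\kappa r^2/8$ for all small $\mu$.

By (12), $\Phi(x-f(x))^Tf(x)=\varepsilon^2|x_n|\ge\varepsilon^2r/2$. Fix $t$ so small that $\sigma t\|f(x)\|^2\le\varepsilon^2r/4$ on $U_3$.

Both bounds have a margin independent of $\mu$. Hence there is $\Delta>0$, independent of $\mu$, with the following property. If $x^k\in U_3$ and
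$$\Delta_k:=\|f^k-f(x^k)\|\le\Delta,$$
then (9) holds for $s=t$ and fails for $s=t/\rho$. By monotonicity, it fails for all larger $s$ as well. So $t_k=t$. We also require $\Delta\le\min\{r/4,\varepsilon^2/(2K)\}$.

*Step 4: proof of (a).* Below, $C_1$ and $C_2$ may depend on $\varepsilon$, but not on $\mu$. Suppose that $x^k\in U_2\cap E$ and $\Delta_k\le\Delta$. The trial point $z^k=x^k-f^k$ is at distance $\Delta_k$ from $\zeta(x^k)$.

On the ball of radius $\Delta$ about $\zeta(x^k)$, we have $\|\Phi\|\ge\varepsilon^2/2$. The unprojected update is therefore a Lipschitz function of the trial point on this ball. By (12), it equals $Rx^k$ at the centre. Since $Rx^k\in S$ and the projection is nonexpansive,
$$\|x^{k+1}-Rx^k\|\le C_1\Delta_k. \tag{14}$$

If $C_1\Delta_k<r_0$, then $x^{k+1}\in U_3$, where $\Phi=H$. For small $\mu$, formula (10) applies, because $\|f^k\|\ge r/4$. It gives
$$f^{k+1}-f(x^{k+1})=(H-f)(x^{k+1})+b_\mu\big(H(x^{k+1}),H(x^k),f^k\big)f^k.$$
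Regard the right side as a function of $(x^{k+1},f^k)$, with $x^k$ fixed. Its derivative is $O(\mu)$. By (11), it vanishes at $(Rx^k,f(x^k))$. Together with (14), this yields
$$\Delta_{k+1}\le C_2\mu\Delta_k. \tag{15}$$

Now let $x^0\in U_1\cap E$. After enlarging $C_2$, we have $\Delta_0=\|(H-f)(x^0)\|\le C_2\mu$. Take $\mu$ so small that
$$C_2\mu\le\min\{1/2,\Delta\},\qquad 2C_1C_2\mu<r_0.$$
Induction with (14) and (15) gives $\Delta_k\le2^{-k}C_2\mu$ and $\|R^kx^k-x^0\|<r_0$ for all $k$. In particular, the iterates stay in $U_2\cap E$. By (14), $R^kx^k$ converges geometrically to a point $\bar x\in\overline{U_2}$. The even and odd iterates thus tend to the distinct nonzero points $\bar x$ and $R\bar x$. In the original variable, the starting set is $\lambda(U_1\cap E)$, which is nonempty and relatively open in $S$.

*Step 5: proof of (b).* The mapping $F$ has Lipschitz constant $K/t$. With $d_k=-F_k$, every step $s\le(K/t+\sigma)^{-1}$ is accepted. Hence all $t_k$ lie in a finite set $\mathcal T$ that does not depend on $\mu$.

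Suppose that a run does not converge. As in the proof of Theorem 1(a), Lemma 4 applies. Since $W(\Phi)=\mathbb Re_n$, it provides a cluster point with
$$x^+=Rx,\qquad x_n\ne0,\qquad z_n=z_n^+=0.$$
Moreover, $z=x-(s/t)\Phi(x)$ and $z^+=x^+-(s^+/t)\Phi(x^+)$ for some $s,s^+\in\mathcal T$. Taking last coordinates gives
$$\frac{\Phi_n(x)-\Phi_n(Rx)}{2x_n}=\frac12\Big(\frac ts+\frac t{s^+}\Big).$$
The right side ranges over a finite set independent of $\mu$. For small $\mu$, this set misses $(1,1+C_0\mu]$, which contradicts (13). $\square$

Theorems 1 and 3 give an exact statement for the method of [1].

**Corollary 1.** *Let $n\ge2$. Fix the parameters, a closed convex set $S$, a point $x^*\in S$ and a subspace $W$. Algorithm 1 with the directions (3) converges from every starting point, for every continuous monotone $F$ with $F(x^*)=0$ and $W(F)\subseteq W$, if and only if $S$ absorbs $W$.*

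*In particular, it converges for all continuous monotone $F$ vanishing at $x^*$ if and only if $S$ is $\{x^*\}$, or a segment or ray with endpoint $x^*$.*

*Proof.* If $S$ absorbs $W$, apply Theorem 1(a). If not, it fails to absorb some line in $W$, and Theorem 3 applies. The last assertion is the case $W=\mathbb R^n$, combined with Lemma 3. $\square$

## 4. Examples

The following problems are worked by hand; no numerical experiments are reported.

**Problem 1.** Suppose that $F$ is paramonotone, meaning that $(F(x)-F(y))^T(x-y)=0$ implies $F(x)=F(y)$. Then $W(F)=\{0\}$. This covers Problems 1 and 2 of [1], whose mappings are strictly monotone, so Theorem 1 justifies the use of $\theta=2$ there. Their constraint set would not suffice by itself: at $x^*=0$, the orthant $\mathbb R^n_+$ absorbs only $\{0\}$ and lines spanned by nonnegative vectors.

**Problem 2.** Let $F(x)=(-x_2,x_1)+\max\{x,0\}$ on $\mathbb R^2$, with the maximum taken componentwise. This mapping is skew on the negative quadrant, so it is not paramonotone. Its only zero is $0$, and $u^TF(u)=0$ forces $u\le0$. Hence $W(F)=\{0\}$, and the reflected method converges for every closed convex $S$ containing $0$.

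**Problem 3.** Let
$$F(x)=b\,(-x_2,\;x_1+x_2),\qquad b=100/91.$$
The eigenvalues $b(1\pm i\sqrt3)/2$ have positive real part, and $W(F)=\mathbb Re_2$. On $S=\mathbb R^2_+$, Theorem 2 gives linear convergence.

Now take $S=\mathbb Re_2$ and the parameters of [1]: $\xi=\tau=\eta=1$, $\rho=0.95$ and $\sigma=10^{-4}$. We claim that
$$0.06\le\|F_0\|\le0.16\quad\Longrightarrow\quad\|F_k\|\downarrow0.05. \tag{16}$$

Write $x_k=(0,s_k)$. All directions are parallel to $(-1,1)$, so $d_k=-\gamma_kF_k$. Put $\epsilon_k=b\gamma_k-1$. For $|\epsilon_k|\le1/2$, the unit step is accepted, $F(z_k)=bs_k(\epsilon_k,1)$, and
$$s_{k+1}=-\Big(1-\frac{4\epsilon_k^2}{1+\epsilon_k^2}\Big)s_k. \tag{17}$$
Here $\gamma_0=1$. While the signs of $s_k$ alternate and $\|F_k\|\le0.16$, the rule (3) gives
$$\gamma_k=1-\pi_k+\pi_k^2\ge3/4,\qquad\pi_k=\|F_k\|+\|F_{k-1}\|\quad(k\ge1).$$
Therefore $\epsilon_k=-b(\pi_k-0.1)(0.9-\pi_k)$.

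Let $q_k=\|F_k\|-0.05$. Since $\epsilon_0=9/91$, (17) gives $q_0/2\le q_1\le q_0$. Suppose that $0<q_{k-1}/2\le q_k\le q_{k-1}\le0.11$. Then $|\epsilon_k|\le2.64\,q_k<1/2$, and
$$0\le q_k-q_{k+1}\le4(0.16)(2.64)^2q_k^2\le q_k/2.$$
By induction, $q_k$ is positive and decreasing. A positive limit would keep $\epsilon_k$ away from zero, and (17) would then give $F_k\to0$, a contradiction. This proves (16).

Without the conjugate term, $\epsilon_k=9/91$ for all $k$. Then $\|F_{k+1}\|=\frac{4019}{4181}\|F_k\|$ from every starting point. The conjugate term thus adjusts the step until the reflection no longer reduces the distance to the solution. This is an explicit counterexample to [1, Theorem 2] at $\theta=2$.

## 5. Conclusions

The reflection step is safe for all admissible directions and all parameters exactly when the constraint set absorbs the shear space of the mapping. For the truncated PRP directions of [1], this condition cannot be weakened in terms of the constraint set, the solution and the shear space. The conjugate term can create attracting two-cycles on problems that the residual direction solves from every starting point.

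The mapping in Theorem 3 depends on the parameters, and its Lipschitz constant may be large. We have not characterized convergence of the directions (3) for a single mapping with fixed parameters when the condition fails.
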